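# Short Proofs of Properness for Scoring Rules in Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule for survival analysis must judge an estimated distribution of event times from observations that may be censored. Yanagisawa (2023) proved that Portnoy's estimator and weighted extensions of the logarithmic, Brier, and ranked probability scores are proper when their weights are correct. We derive all four theorems from one observation: each weighted score is an ordinary score averaged over a random completion of the censored observation. For Portnoy's estimator, the completed observation has the same $\tau$-quantile as the event time. This fact replaces the four-case comparison of expected losses in the original proof.

## 1. Introduction

A *scoring rule* assigns a penalty to an estimated distribution once a sample has been seen. It is *proper* if no estimate has a smaller expected penalty than the true distribution. For fully observed samples, the pinball loss, the logarithmic score, the Brier score, and the ranked probability score are proper (Gneiting & Raftery, 2007), and each of these facts takes a line or two to prove.

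In *survival analysis*, the sample is an event time that may be *right censored*, so that only a lower bound for it is seen. One way to score such an observation is to divide it among several outcomes by means of weights. Yanagisawa (2023, Theorems 4.5–4.8) proved that four scores of this kind are proper if the weights are computed from the true distribution.

The first of these theorems, which concerns the estimator of Portnoy (2003), has by far the longest proof. That proof separates four orderings of the censoring time, the true quantile, and the estimated quantile, and it splits one of them again. In each case it expands and compares two piecewise linear losses.

**Our contributions.** We reduce all four theorems to their uncensored versions. First, we read Portnoy's weight as the bias of a coin, which either leaves a censored observation in place or moves it to a distant point. Portnoy's score is then the ordinary pinball loss of the resulting variable $Y$, and it remains only to check that $\Pr(Y\le q)=\tau$ at the true quantile $q$. This check involves neither the loss function nor the estimate. Second, we obtain the other three theorems by redrawing a censored event time from its conditional distribution. We also prove the uncensored facts that we use, so the argument depends on no outside result about scoring rules.

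## 2. Related Work

The statements, and the first step of conditioning on the censoring time, are taken from Yanagisawa (2023). Our other ingredients have the following sources.

- **Pinball loss.** Moving censored mass to the right is due to Efron (1967). Portnoy (2003) and Wang & Wang (2009) brought it to quantile regression, noting that an observation affects the first-order condition only through the sign of its residual (see the account of De Backer et al., 2017). This is the closest antecedent of our proof, and the weight identity (5) below is theirs. A proof along their lines computes the subgradient of the weighted loss for each type of observation, averages it, and appeals to convexity. We read (5) directly as a value of the distribution function of $Y$, which removes the need to analyze the weighted loss.
- **Logarithmic score.** Rindt et al. (2022) treat the censored likelihood in continuous time. Merging an unobserved region into one outcome is the device of Diks et al. (2011). Yanagisawa's calculation ends with the same merged distribution from which we start.
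- **Brier and ranked probability scores.** Replacing an unobserved quantity by its conditional expectation goes back to Buckley & James (1979). Steingrimsson & Morrison (2020) apply this to loss functions, including the Brier loss, and Raghu et al. (2026) apply it to scores for censored trajectories. For these two scores, we only point out that Yanagisawa's rules are instances of this known construction.

Taggart et al. (2026) and Jonkers et al. (2026) obtain proper scores by censoring the forecast as well as the observation. Their pinball and Brier-type scores use a fixed horizon or the distribution of the censoring time, and they differ from the scores studied here.

## 3. Preliminaries

We fix a feature vector $x$, and all distributions are conditional on it. The event time $T$ and the censoring time $C$ are positive random variables. The observation consists of $z=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$, and $z\le z_{\max}$ for a known constant $z_{\max}$. Replacing $C$ by $\min\{C,z_{\max}\}$ does not change $(z,\delta)$, so we take $C\le z_{\max}$.

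Let $F$ be the cumulative distribution function (CDF) of $T$, and let $\hat F$ be an estimate of it, also a CDF on $(0,\infty)$. As in Yanagisawa (2023), $F$ is continuous. We write $P(A)$ and $\hat P(A)$ for the probabilities that $F$ and $\hat F$ give to a set $A$.

For quantile regression, we put $F^{-1}(\tau)=\inf\{t\ge0: F(t)\ge\tau\}$, and estimated quantiles are finite. For distribution regression, we fix thresholds $0=\zeta_0<\dots<\zeta_B=z_{\max}$ and call $I_i=(\zeta_i,\zeta_{i+1}]$ the $i$-th bin. We use the convention $0\cdot\infty=0$.

**Assumption 3.1.** $T$ and $C$ are independent given $x$.

## 4. Proper Scoring Rules for Survival Analysis

**Definition 4.1.** A scoring rule $S$ is *proper* if, for every estimate $\hat F$,
$$\mathbb E[S(\hat F,(z,\delta))]\ \ge\ \mathbb E[S(F,(z,\delta))].$$

The weights in the rules below are computed from $F$ and are the same on both sides. All the rules are nonnegative, so it suffices to prove the inequality given $C=c$ and then integrate over $c$. By Assumption 3.1, $T$ still has CDF $F$ under this conditioning. **From now on, $c\in(0,z_{\max}]$ is fixed.**

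Given a random variable $R$ independent of $T$, we define the *completion* of the observation by $R$ as
$$Y=\begin{cases}T&\text{if }T\le c,\\ R&\text{if }T>c.\end{cases}$$
For any loss $\ell\ge0$, splitting on the event $T\le c$ gives
$$\mathbb E\big[\,\delta\,\ell(z)+(1-\delta)\,\mathbb E[\ell(R)]\,\big]=\mathbb E[\ell(Y)].\tag{1}$$

We call $R$ a *redraw* if it has the distribution of $T$ given $T>c$. In that case $Y$ has the same distribution as $T$. If $F(c)=1$, censoring has probability zero, and the choices of $R$ and of the weights for censored observations do not matter.

### 4.1. Extension of Pinball Loss

The pinball loss (Koenker & Bassett, 1978) at level $\tau\in[0,1]$ is
$$\rho_\tau(a,y)=(\mathbb 1(y\le a)-\tau)(a-y).$$
It is continuous in $a$, with slope $\mathbb 1(y\le a)-\tau$ for $a\ne y$. Hence every bounded random variable $Y$ satisfies the classical identity
$$\mathbb E[\rho_\tau(a,Y)]-\mathbb E[\rho_\tau(q,Y)]=\int_q^a\big(\Pr(Y\le s)-\tau\big)\,ds.\tag{2}$$
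Since a CDF is nondecreasing, we get
$$\Pr(Y\le q)=\tau\quad\Longrightarrow\quad q\text{ minimizes }a\mapsto\mathbb E[\rho_\tau(a,Y)].\tag{3}$$

Fix $z_\infty>z_{\max}$ and write $a=\hat F^{-1}(\tau)$. *Portnoy's estimator* is the scoring rule
$$S_{\rm Portnoy}(\hat F,(z,\delta))=\begin{cases}\rho_\tau(a,z)&\text{if }\delta=1,\\ w\,\rho_\tau(a,c)+(1-w)\,\rho_\tau(a,z_\infty)&\text{if }\delta=0.\end{cases}\tag{4}$$
The weight $w\in[0,1]$ is *correct* if $w=(\tau-F(c))/(1-F(c))$ whenever $F(c)\le\tau$, that is, if
$$F(c)+(1-F(c))\,w=\tau\qquad\text{whenever }F(c)\le\tau.\tag{5}$$
When $F(c)>\tau$, every $w\in[0,1]$ is correct.

**Theorem 4.2** (Yanagisawa, 2023, Theorem 4.5). *Let $F^{-1}(\tau)<z_\infty$. If $w$ is correct, then $S_{\rm Portnoy}$ is proper.*

*Proof.* See Appendix A.1. ∎

The condition $F^{-1}(\tau)<z_\infty$ is not a new restriction. It holds automatically when the scored CDFs reach $1$ at $z_{\max}$, as in the original setting, and the original proof relies on it when evaluating the loss at $z_\infty$. The remarks in Appendix A.1 show that the theorem remains true for $F^{-1}(\tau)=z_\infty$ and fails beyond that point.

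### 4.2. Extension of Logarithmic Score

On a finite partition of $(0,\infty)$, the logarithmic score (Good, 1952) charges $-\log\hat P(A)$ when the sample falls in the cell $A$. It is proper because $\log u\le u-1$ gives
$$\sum_{A:\,P(A)>0}P(A)\log\frac{\hat P(A)}{P(A)}\ \le\sum_{A:\,P(A)>0}\big(\hat P(A)-P(A)\big)\ \le\ 0.\tag{6}$$

For $z\in I_i$, its extension is
$$S_{\text{Cen-log}}(\hat F,(z,\delta))=\begin{cases}-\log\hat P(I_i)&\text{if }\delta=1,\\ -w_i\log\hat P(I_i)-(1-w_i)\log\big(1-\hat F(\zeta_{i+1})\big)&\text{if }\delta=0,\end{cases}$$
and the correct weight is $w_i=\Pr(T\in I_i\mid T>c)$.

**Theorem 4.3** (Yanagisawa, 2023, Theorem 4.6). *With correct weights, $S_{\text{Cen-log}}$ is proper.*

*Proof.* See Appendix A.2. ∎

### 4.3. Extension of Brier Score

The Brier score (Brier, 1950) of a single interval $A$ is $(\mathbb 1(y\in A)-\hat P(A))^2$. It is proper because
$$\mathbb E\big[(\mathbb 1(T\in A)-\hat P(A))^2\big]=\big(\hat P(A)-P(A)\big)^2+P(A)\big(1-P(A)\big).\tag{7}$$

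Its extension is
$$S_A(\hat F,(z,\delta))=w_A\,(1-\hat P(A))^2+(1-w_A)\,\hat P(A)^2,$$
where the correct weight is $w_A=\mathbb 1(z\in A)$ if $\delta=1$ and $w_A=\Pr(T\in A\mid T>c)$ if $\delta=0$. Summing over the bins gives
$$S_{\text{Cen-Brier}}=\sum_{i=0}^{B-1}S_{I_i}.$$
These are the weights used in Appendix A.3 of Yanagisawa (2023). The display after Eq. (8) of that paper interchanges the bins before and after $c$ for censored observations, which is evidently a misprint.

**Theorem 4.4** (Yanagisawa, 2023, Theorem 4.7). *With correct weights, each $S_A$ is proper, and hence so is $S_{\text{Cen-Brier}}$.*

*Proof.* See Appendix A.3. ∎

### 4.4. Extension of Ranked Probability Score

The ranked probability score adds the Brier scores of the intervals $(0,\zeta_i]$. Its extension is
$$S_{\text{Cen-RPS}}=\sum_{i=1}^{B-1}S_{(0,\zeta_i]}.$$
The correct weight of $(0,\zeta]$ is $0$ if $z>\zeta$. If $z\le\zeta$, it is $1$ for $\delta=1$ and $(F(\zeta)-F(c))/(1-F(c))$ for $\delta=0$. These are the three cases of the original definition, so Theorem 4.4 immediately gives the last result.

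**Theorem 4.5** (Yanagisawa, 2023, Theorem 4.8). *With correct weights, $S_{\text{Cen-RPS}}$ is proper.*

## 5. Conclusion

The four weighted scores are proper for the same reason. Their weights describe a random completion of the observation, and correct weights make this completion preserve what is being scored: one quantile for Portnoy's estimator, and the probabilities of intervals for the other three. Like the original theorems, our proofs concern weights computed from the true distribution. If the weights are recomputed from each estimate, the true distribution need not rank first, as the experiments of Jonkers et al. (2026) illustrate.

## References

Brier, G. W. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

Buckley, J. and James, I. Linear regression with censored data. *Biometrika*, 66(3):429–436, 1979.

De Backer, M., El Ghouch, A., and Van Keilegom, I. An adapted loss function for censored quantile regression. arXiv:1703.07975, 2017.

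Diks, C., Panchenko, V., and van Dijk, D. Likelihood-based scoring rules for comparing density forecasts in tails. *Journal of Econometrics*, 163(2):215–230, 2011.

Efron, B. The two sample problem with censored data. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 4, pp. 831–853, 1967.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

Good, I. J. Rational decisions. *Journal of the Royal Statistical Society, Series B*, 14(1):107–114, 1952.

Jonkers, J., Van Wallendael, G., Duchateau, L., and Van Hoecke, S. Proper scoring rules for right-censored survival data. arXiv:2606.06393, 2026.

Koenker, R. and Bassett, G. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

Portnoy, S. Censored regression quantiles. *Journal of the American Statistical Association*, 98(464):1001–1012, 2003.

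Raghu, S., Pandey, S., and Pandey, S. Proper scoring rules for agentic uncertainty quantification. arXiv:2605.24756, 2026.

Rindt, D., Hu, R., Steinsaltz, D., and Sejdinovic, D. Survival regression with proper scoring rules and monotonic neural networks. In *Proceedings of AISTATS 2022*, pp. 1190–1205, 2022.

Steingrimsson, J. A. and Morrison, S. Deep learning for survival outcomes. *Statistics in Medicine*, 39, 2020. arXiv:1904.10345.

Taggart, R. J., Loveday, N., and Louis, S. Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835, 2026.

Wang, H. J. and Wang, L. Locally weighted censored quantile regression. *Journal of the American Statistical Association*, 104(487):1117–1128, 2009.

Yanagisawa, H. Proper scoring rules for survival analysis. In *Proceedings of ICML 2023*, 2023. arXiv:2305.00621.

## A. Proofs of Theorems

### A.1. Portnoy's Estimator

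*Proof of Theorem 4.2.* Let $q=F^{-1}(\tau)$, so that $F(q)=\tau$. Let $R$ equal $c$ with probability $w$ and $z_\infty$ otherwise, and let $Y$ be the completion by $R$. By (1) and (4), the expected score of any $\hat F$ is $\mathbb E[\rho_\tau(\hat F^{-1}(\tau),Y)]$. Since $q<z_\infty$,
$$\Pr(Y\le q)=\begin{cases}F(q)&\text{if }q<c,\\ F(c)+(1-F(c))\,w&\text{if }q\ge c.\end{cases}$$
Both values equal $\tau$, the second by (5). By (3), the expected score is minimized at $\hat F=F$. ∎

**Remarks.** The same variable $Y$ settles three further points, none of which is needed for the proof above.

1. *Atoms.* The theorem holds for an arbitrary CDF $F$ with $q\le z_\infty$. By (2), it suffices that $\Pr(Y<q)\le\tau\le\Pr(Y\le q)$, and $T$ has this property. If $q\le c$, then $\{Y<q\}=\{T<q\}$ and $\{Y\le q\}\supseteq\{T\le q\}$. If $q>c$, then $F(c)\le\tau$, and (5) gives $\Pr(Y<q)=\tau$.

2. *Range.* If $\tau<1$ and $q>z_\infty$, the conclusion is false. Since $Y\le z_\infty$, identity (2) shows that the estimate $a=z_\infty$ beats $q$ by $(1-\tau)(q-z_\infty)$.

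3. *Uniqueness.* In Theorem 4.2, let $0<\tau<1$ and let $F$ be strictly increasing on $[0,z_{\max}]$. If $c>q$, the CDF of $Y$ agrees with $F$ near $q$, so (2) is positive for all $a\ne q$. If $c\le q$, that CDF equals $\tau$ on $[q,z_\infty)$, so (2) vanishes for all $a\in[q,z_\infty]$. After integrating over $c$, the true quantile is therefore the unique minimizer exactly when $\Pr(C>q)>0$. This is the usual identifiability condition (see, e.g., De Backer et al., 2017).

### A.2. Extension of Logarithmic Score

*Proof of Theorem 4.3.* Let $c\in I_j$, let $\ell$ be the logarithmic score of $\hat F$ on the partition $I_0,\dots,I_j,(\zeta_{j+1},\infty)$, and let $R$ be a redraw. An uncensored observation lies in one of $I_0,\dots,I_j$ and is charged $\ell(z)$. A censored one is charged $\mathbb E[\ell(R)]$, because $R$ lies in $I_j$ with probability $w_j$ and in $(\zeta_{j+1},\infty)$ otherwise. By (1), the expected score is $\mathbb E[\ell(T)]$, which is minimized at $\hat F=F$ by (6). ∎

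### A.3. Extension of Brier Score

*Proof of Theorem 4.4.* Let $\ell(y)=(\mathbb 1(y\in A)-\hat P(A))^2$, and let $R$ be a redraw. By the definition of $w_A$, we have $S_A=\delta\,\ell(z)+(1-\delta)\,\mathbb E[\ell(R)]$. By (1), the expected score is $\mathbb E[\ell(T)]$, which is minimized at $\hat F=F$ by (7). A sum of proper scoring rules is proper. ∎
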